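# A Sharp Temperature Threshold for Stable Transfer of Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether variational transfer preserves a value function that is already almost correct. The method adapts a source value function by combining the mellowmax backup with a mixture of the semi-gradient and the residual gradient. Each gradient is stable on tabular deterministic problems. We show that no proper mixture of them is always stable, and determine how hard mellowmax must be to restore stability. With $d$ state-action pairs, the critical product of inverse temperature and action gap is $(1-1/r)\log d+O(\log\log d)$. Here $r\ge2$ is an explicit function of the discount factor, the mixing weight, and the fraction of greedy actions in the data. We also prove that, on a fixed task, arbitrarily accurate sources can be driven to an action of any prescribed loss.

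## 1 Introduction

Transfer in reinforcement learning (RL) starts a new task from the solutions of earlier ones. Its benefit depends on the quality of those solutions, and also on the rule that adapts them. A good source is of little use if the rule moves away from the solution of the target task.

Tirinzoni, Rodriguez Sanchez and Restelli [11] designed their variational transfer algorithm with this concern in mind. They make the temporal-difference (TD) error differentiable through mellowmax [2], with inverse temperature $\kappa$. They then follow Baird [3] in weighting the derivative of the target by $\psi\in[0,1]$, and use $\psi=0.5$ in their experiments. Their analysis covers the mellow fixed point and the exact minimizer of the variational objective, but not the update itself.

We ask how large $\kappa$ must be for this update to be stable at the solution. For accuracy, it suffices that $\kappa$ times the action gap exceeds a constant independent of the number of states. For stability, we show that this product must grow logarithmically with the size of the problem, and we find the exact coefficient. As the data become less greedy, the coefficient passes through three regimes. We also identify the part of the update that is mainly responsible, and prove that instability can cause negative transfer.

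## 2 Preliminaries

We consider a finite deterministic Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ with $|\mathcal A|\ge2$, and discount factor $\gamma\in(0,1)$. A pair $e=(s,a)$ yields reward $\mathcal R(e)$ and leads to $s'(e)\in\mathcal S\cup\{\bot\}$, where $\bot$ is terminal. A $Q$-function is a table $w\in\mathbb R^d$, with $d=|\mathcal S||\mathcal A|$. Its mellowmax value and TD error are

$$\operatorname{mm}w(s)=\frac1\kappa\log\frac1{|\mathcal A|}\sum_a e^{\kappa w(s,a)},\qquad b_e(w)=\mathcal R(e)+\gamma\operatorname{mm}w(s'(e))-w_e,$$

with $\operatorname{mm}w(\bot)=0$. The map $b$ has a unique zero $\tilde w$ [2]. Since mellowmax lies within $\kappa^{-1}\log|\mathcal A|$ below the maximum,

$$0\le Q^*-\tilde w\le\frac{\gamma\log|\mathcal A|}{\kappa(1-\gamma)}.\tag{1}$$

The action gap $g$ is the minimum over states of the difference between the two largest entries of $\tilde w(s,\cdot)$. We assume $g>0$ and call the maximizer $a^*(s)$ the *greedy* action. By (1), using the gap of $Q^*$ instead changes $\kappa g$ by a bounded amount.

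Let $\pi_w(a|s)\propto e^{\kappa w(s,a)}$ and $P_w(e,(s,a))=\mathbf 1\{s=s'(e)\}\pi_w(a|s)$. We write $\pi$ and $P$ for their values at $\tilde w$, and $P_0$ for the corresponding matrix of the greedy policy. A dataset $D$ contains each pair $n_e\ge1$ times, and $C=\operatorname{diag}(n_e)$.

## 3 Stability of Variational Transfer

Section 3.1 recalls the dynamics of [11] and defines stability. Section 3.2 introduces the threshold that we will compute.

### 3.1 Adaptation Dynamics

Put $\beta=\gamma\psi$. Up to a positive factor, the update direction of [11, Section 3.4] is

$$F(w)=(I-\beta P_w^\top)\,C\,b(w).$$

Take the prior $\mathcal N(w_s,\sigma^2I)$ centered at a source $w_s$, the posterior $\mathcal N(\mu,LL^\top)$, and the weight $\lambda>0$ on their KL divergence. On a fixed dataset, the expected updates in continuous time are

$$\begin{aligned}\dot\mu&=\mathbb E[F(\mu+Lv)]-\tfrac{\lambda}{2\sigma^2}(\mu-w_s),\\ \dot L&=\operatorname{tril}\Big(\mathbb E[F(\mu+Lv)v^\top]-\tfrac\lambda2\big(\sigma^{-2}L-L^{-\top}\big)\Big).\end{aligned}\tag{2}$$

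Here $v\sim\mathcal N(0,I)$, $\operatorname{tril}$ takes the lower-triangular part, and the initial point is $(w_s,\sigma I)$. For narrow posteriors, that is, as $\sigma\to0$ with $\eta=\lambda/(2\sigma^2)$ fixed, (2) reduces to

$$\dot w=F(w)-\eta(w-w_s).\tag{3}$$

The only zero of $F$ is $\tilde w$, and its Jacobian there is $-A$, where

$$A=(I-\beta P^\top)\,C\,(I-\gamma P).$$

An *instance* consists of an MDP, a dataset and a value of $\kappa$. It is *stable* if every eigenvalue of $A$ has positive real part, and *unstable* if some eigenvalue has negative real part.

These properties have the usual consequences. On a stable instance, (3) takes any sufficiently accurate source to a limit within $O(\|w_s-\tilde w\|)$ of $\tilde w$. On an unstable instance with $\eta=0$, almost every trajectory fails to converge, by the center-stable manifold theorem [5]. A prior only postpones instability, because $K$ copies of $D$ replace $A$ by $KA$. For large $K$, the point $\tilde w$ is therefore unstable for (3) even when $w_s=\tilde w$.

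Both pure gradients are always stable. The matrix $A$ is strictly diagonally dominant with positive diagonal for $\psi=0$, and positive definite for $\psi=1$. From now on, $0<\psi<1$.

### 3.2 Greedy Datasets

An agent with a good source mostly takes greedy actions, so the answer should account for how the data were collected. Let $\operatorname{in}(s)$ be the number of transitions in $D$ that enter $s$. We call $D$ *$\theta$-greedy* if

$$n_{(s,a^*(s))}\ge\theta\operatorname{in}(s)\quad\text{for all }s\in\mathcal S.$$

Every dataset is $0$-greedy. A dataset of complete episodes is $\theta$-greedy if, at each state, at least a fraction $\theta$ of the recorded actions is greedy.

The *stability threshold* $h(d,\theta)$ is the supremum of $\kappa g$ over instances that have at most $d$ pairs, have a $\theta$-greedy dataset, and are not stable.

## 4 Theoretical Analysis

We begin with the size of the threshold. Define

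$$q=2+\frac{\log\psi}{\log\gamma}>2,\qquad\text{so that}\qquad\gamma^q=\gamma^2\psi.$$

**Theorem 1.** *Fix $\gamma,\psi\in(0,1)$, $\theta\in[0,1)$ and $|\mathcal A|\ge2$. Let $r$ be the point of $[2,q]$ nearest to $\log\theta/\log\gamma$, with $r=q$ when $\theta=0$. Then, as $d\to\infty$,*

$$h(d,\theta)=\Big(1-\frac1r\Big)\log d+O(\log\log d).$$

*The error is $O(1)$ if $\theta\notin[\gamma^2\psi,\gamma^2]$. The lower bound is attained by unstable acyclic instances whose datasets consist of complete episodes, with at least a fraction $\theta$ of greedy actions at every state.*

Appendix A.1 contains the proof, with explicit constants for the upper bound. The three regimes are as follows.

| Greediness of the data | Coefficient of $\log d$ |
|---|---|
| $\gamma^2\le\theta<1$ | $1/2$ |
| $\gamma^2\psi\le\theta\le\gamma^2$ | $1-\log\gamma/\log\theta$ |
| $0\le\theta\le\gamma^2\psi$ | $1-1/q$ |

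Greedy data thus lower the threshold but never remove it. For $\gamma=0.99$ and $\psi=0.5$, as in the navigation tasks of [11], we have $q\approx71$. The coefficient is then $0.5$ for $\theta\ge0.9801$, about $0.80$ for $\theta=0.95$, and about $0.986$ for arbitrary data.

The exponent $q$ has a simple origin. Under a hard max, one transition contributes the product $(x-\gamma y)(x^{q-1}-\beta y^{q-1})$, with signed powers, to the decrease of the $\ell_q$ error. Here $x$ and $y$ are the errors at the pair and at its greedy successor. Since $\beta=\gamma^{q-1}$, the two factors have the same sign. Averaging over several next actions destroys this property.

Mellowmax enters the update twice, in the target and in the derivative of the target. We next ask which occurrence matters more. Consider the update that keeps the mellowmax target but sends the residual correction only to the currently best next action. It has the same fixed point, and its matrix is $A'=(I-\beta P_0^\top)C(I-\gamma P)$.

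**Theorem 2.** *With $A'$ in place of $A$, the stability threshold over all datasets is $\frac1q\log d+O(1)$.*

The proof is in Appendix A.2. For the parameters above, this change lowers the coefficient from $0.986$ to $0.014$. With a hard max in both places, Lemma 1 below shows that there is no threshold.

Finally, an unstable equilibrium might produce only small and harmless oscillations. The next result shows that the full variational dynamics can do much worse.

**Theorem 3.** *Let $\gamma,\psi\in(0,1)$ and $\kappa,\lambda,g_0,B>0$. There are an acyclic two-action MDP with $g\ge g_0$, a dataset $D$, and a pair $(s^\circ,a^\circ)$ with*

$$\max_aQ^*(s^\circ,a)-Q^*(s^\circ,a^\circ)\ge B,$$

*such that every neighborhood of $\tilde w$ contains a source with the following property. If $\sigma$ is small enough and (2) is run on enough copies of $D$, then at some time a sample from the posterior selects $a^\circ$ at $s^\circ$ with probability at least $0.99$.*

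The proof is in Appendix A.3. The task is fixed before the accuracy of the source is chosen. The dataset in this theorem is not required to be greedy.

## 5 Related Works

The closest works are [11], whose update we analyze, and Baird [3], who introduced the mixture. Baird also described how to adapt the weight so that the update remains a descent direction. Our results concern a constant weight, as in the experiments of [11] and [15]. A state-dependent combination of the two gradients is proposed in [6], and their tabular speeds are compared in [10].

Recent analyses of soft backups address the two endpoints. Lee and Yang [7] prove asymptotic stationarity for gradient descent on the soft Bellman residual, which is the case $\psi=1$. In [14], that residual is minimized in a weighted $L_p$ norm. Our loss remains quadratic, and the $\ell_q$ norm comes from the update. Van der Laan and Kallus [13] linearize soft fitted $Q$-iteration at its fixed point, as we do, and obtain local contraction by reweighting the data toward the soft-optimal occupancy. Tabular instability of a different method, differential TD learning, is shown in [1]. We know of no earlier temperature threshold for the mixed update.

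Three tools in our proofs are borrowed. The sector inequality in Lemma 1 is a weak form of one due to Liskevich and Perelmuter [8]. The use of greediness in that lemma adapts the weighted-norm arguments of [12, 9]. The restriction to odd functions on a double cover is the device used for 2-lifts of graphs [4].

## 6 Counterexamples

We now describe the two families that attain the threshold. Any strictly positive policy can be realized as $\pi$, by setting $\tilde w=\kappa^{-1}\log\pi$ and $\mathcal R(e)=\tilde w_e-\gamma\operatorname{mm}\tilde w(s'(e))$. We may therefore specify probabilities instead of rewards. Since rescaling $C$ does not affect stability, we may also use positive rational weights instead of counts.

Both families are *twin MDPs*, made of two mirror halves marked $+$ and $-$. Each half contains $m$ entry states and a chain $u_1,\dots,u_k$. Greedy actions lead from the entry states to $u_1$, along the chain, and from $u_k$ to $\bot$. We denote by $c_0$ the class of greedy entry pairs, and by $c_j$ the greedy pair at $u_j$.

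A few non-greedy *side pairs* are specified below. All other non-greedy pairs are *exits*, which lead to $\bot$ and will have negligible probability. For a class $i$, let $m_i$ be its size in one half and $N_i$ its total weight there, shared equally among its members. Thus $m_{c_0}=m$, and all other classes have size one.

### 6.1 The Shortcut Problem

This family is used for $0<\theta<\gamma^2$. A side pair $z$ of probability $\varepsilon$ leads from $u_1^\pm$ to $u_k^\mp$. The weights are

$$N_{c_0}=\theta^{1-k},\qquad N_{c_j}=\theta^{j-k}\quad(1\le j<k),\qquad N_{c_k}=2,\qquad N_z=1.$$

At $u_2,\dots,u_k$, the exits share $(1-\theta)/\theta$ times the greedy weight. All other exits have small positive weight. We will choose $\varepsilon$ so that the long route dominates under discount $\gamma$, while the shortcut dominates under discount $\beta$.

### 6.2 The Detour Problem

This family works for every $\theta<1$. Each half has one more state $v$, whose greedy pair $y$ leads to $\bot$. A side pair $z$ of probability $\varepsilon_1$ leads from $u_1^\pm$ to $v^\pm$. A side pair $z'$ of probability $\varepsilon$ leads from $u_k^\pm$ to $v^\mp$. The weights are

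$$N_{c_0}=\dots=N_{c_k}=m,\qquad N_z=N_{z'}=1,\qquad N_y=2,$$

and all exits have small positive weight.

In both families the graph is acyclic, and every state is left at least as often as it is entered. The data therefore decompose into complete episodes, with starting states that may vary. The greedy fraction is at least $\theta$ everywhere once $k$ is large in the first family, or $m$ is large in the second.

## 7 Conclusion

We determined the inverse temperature at which mellowmax and the residual mixture become compatible, including the exact leading coefficient for every level of greediness. We also showed that instability can turn an arbitrarily accurate source into a poor policy.

Our results are worst-case statements about expected updates on a fixed dataset, and do not imply that the experiments of [11] were unstable. The stability guarantee is local. Two questions remain open: whether a comparable condition gives global convergence, and whether the $\log\log d$ term is needed in the middle regime.

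## A Proofs

### A.1 Proof of Theorem 1

Lemmas 1 and 2 give a sufficient condition for stability. Lemma 3 gives a test for instability, which Lemmas 4 and 5 apply to the two families.

**Stability above the threshold.** Call $p\in[2,q]$ *admissible* if $p=q$ or $\gamma^p<\theta$. Set $\alpha_q=1/(q-1)$, and for admissible $p<q$ set

$$\alpha_p=\min\Big\{\frac1{p-1},\ \sqrt{1-\gamma^2\theta^{-2/p}}\Big\}.$$

Let $J(u)=|u|^{p-2}\bar u$, applied entrywise to complex vectors, and let $A_0=(I-\beta P_0^\top)C(I-\gamma P_0)$.

**Lemma 1.** *Let $D$ be $\theta$-greedy and $p$ admissible. For every $y\in\mathbb C^d$, the number $\Omega=J(y)^\top A_0y$ satisfies $\operatorname{Re}\Omega\ge\alpha_p|\Omega|$.*

*Proof.* Put $v=\gamma P_0y$ and $t=\gamma^{q-p}\in(0,1]$. Each row of $P_0$ is zero or a coordinate vector, so $\beta P_0J(y)=tJ(v)$. Hence $\Omega=t\Omega_1+(1-t)\Omega_2$, where

$$\Omega_1=\sum_en_e(y_e-v_e)\big(J(y_e)-J(v_e)\big),\qquad\Omega_2=\sum_en_e(y_e-v_e)J(y_e).$$

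The set $\{\zeta:\operatorname{Re}\zeta\ge\alpha_p|\zeta|\}$ is a convex cone, so we can treat the terms separately.

On $\mathbb R^2$, the map $u\mapsto|u|^{p-2}u$ has a symmetric Jacobian with eigenvalues $|u|^{p-2}$ and $(p-1)|u|^{p-2}$. Integrate it from $v_e$ to $y_e$, and put

$$I_e=n_e|y_e-v_e|^2\int_0^1|v_e+\tau(y_e-v_e)|^{p-2}\,d\tau.$$

The corresponding term of $\Omega_1$ has real part at least $I_e$ and modulus at most $(p-1)I_e$. Thus $\Omega_1$ lies in the cone. This settles the case $p=q$, where $t=1$.

For $p<q$, put $Y=\sum_en_e|y_e|^p$ and $\rho=\gamma\theta^{-1/p}<1$. Greediness gives

$$\sum_en_e|v_e|^p=\gamma^p\sum_s\operatorname{in}(s)\,|y_{(s,a^*(s))}|^p\le\rho^pY.$$

Hölder's inequality now yields $|\Omega_2-Y|\le\rho Y$. Every point of this disk satisfies $\operatorname{Re}\Omega_2\ge\sqrt{1-\rho^2}\,|\Omega_2|$. ∎

**Lemma 2.** *An instance with a $\theta$-greedy dataset is stable if, for some admissible $p$,*

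$$\kappa g>\Big(1-\frac1p\Big)\log d+\log\frac{6\gamma(|\mathcal A|-1)}{(1-\gamma)\alpha_p}.\tag{4}$$

*Proof.* At each state, the non-greedy actions have total probability at most $(|\mathcal A|-1)e^{-\kappa g}$. For $t\in\{\beta,\gamma\}$, define the invertible matrix

$$U_t=(I-tP)^{-1}(I-tP_0)=I+t(I-tP)^{-1}(P-P_0).$$

In operator norm,

$$\|U_t-I\|_\infty\le\delta:=\frac{2\gamma(|\mathcal A|-1)e^{-\kappa g}}{1-\gamma}.$$

Comparing $\ell_p$ with $\ell_\infty$ and with $\ell_1$, respectively, gives

$$\|U_\gamma-I\|_p\le\delta d^{1/p},\qquad\|U_\beta^\top-I\|_p\le\delta d^{1-1/p}.\tag{5}$$

Both bounds are at most $\Delta=\delta d^{1-1/p}$, and (4) says that $3\Delta<\alpha_p\le1$. Therefore $\|U_\beta^\top U_\gamma-I\|_p\le2\Delta+\Delta^2<\alpha_p$.

Let $\zeta$ be an eigenvalue of $A$. It is nonzero because $A$ is invertible. Write an eigenvector as $U_\gamma y$ with $\|y\|_p=1$. Since $U_\beta^\top AU_\gamma=A_0$, we have $A_0y=\zeta U_\beta^\top U_\gamma y$.

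Multiplying by $J(y)^\top$ and applying Hölder's inequality gives $\Omega=\zeta(1+\omega)$ with $|\omega|<\alpha_p$. In particular $\Omega\ne0$, and Lemma 1 yields

$$|1+\omega|^2\operatorname{Re}\zeta=\operatorname{Re}\big(\Omega(1+\bar\omega)\big)\ge(\alpha_p-|\omega|)\,|\Omega|>0.\qquad∎$$

**Instability below the threshold.** Consider a twin MDP and temporarily give its exits probability zero. For non-exit classes $i,j$, start from a pair in $i^+$ and follow $\pi$. Let $H_t(i,j)$ be the expected $t$-discounted number of visits to $j^+$ minus that to $j^-$. Acyclicity gives $|H_t(i,j)|\le1$. Define

$$T=\sum_{i,j}\frac{m_i\,H_\gamma(i,j)\,H_\beta(i,j)}{N_j}.\tag{6}$$

**Lemma 3.** *Suppose that $T<0$ and all side probabilities are at most $\varepsilon\le1/4$. Giving the exits sufficiently small positive probabilities produces an unstable instance with $\kappa g\ge\log(1/\varepsilon)-1$.*

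*Proof.* Let $W$ be the span of the orthonormal vectors $f_i=(\mathbf 1_{i^+}-\mathbf 1_{i^-})/\sqrt{2m_i}$ over the non-exit classes. This space is invariant under $P$, $P^\top$ and $C$. Indeed, these matrices respect the mirror symmetry and permutations of the entry states, and exits have zero rows and columns in $P$.

With $G_t=(I-tP)^{-1}$, we have

$$A^{-1}=G_\gamma C^{-1}G_\beta^\top,\qquad f_i^\top G_tf_j=\sqrt{m_i/m_j}\,H_t(i,j),\qquad Cf_j=(N_j/m_j)f_j.$$

Thus $T=\operatorname{tr}(A^{-1}|_W)$. If $T<0$, then $A^{-1}$ has an eigenvalue with negative real part, and so does $A$.

This property persists when a little probability is moved from the greedy actions to the exits. The ratio between the two largest probabilities at any state is then at least $1/(2\varepsilon)$, which gives the bound on $\kappa g$. ∎

**Lemma 4.** *Let $0<\theta<\gamma^2$. Then $h(d,\theta)\ge(1-1/r)\log d-O(1)$ if $\theta\ne\beta\gamma$. If $\theta=\beta\gamma$, the same holds with error $O(\log\log d)$.*

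*Proof.* Use the shortcut problem, and put

$$S=\sum_{j=0}^k(\beta\gamma)^j\theta^{k-j},\qquad\bar\theta=\max\{\theta,\beta\gamma\}=\gamma^r.$$

Then $\bar\theta^k\le S\le(k+1)\bar\theta^k$, and $S=O(\bar\theta^k)$ unless $\theta=\beta\gamma$. Besides $H_t(c_0,c_0)=1$, the first row of $H_t$ is

$$H_t(c_0,c_j)=(1-\varepsilon)t^j\quad(1\le j<k),\qquad H_t(c_0,z)=\varepsilon t,$$

$$H_t(c_0,c_k)=(1-\varepsilon)t^k-\varepsilon t^2.$$

Its contribution to (6) is $mT_0$, where, for $\varepsilon\le1/4$,

$$\begin{aligned}T_0&\le\theta^{k-1}+\sum_{j=1}^{k-1}(\beta\gamma)^j\theta^{k-j}+\varepsilon^2+\tfrac12\big((1-\varepsilon)\gamma^k-\varepsilon\gamma^2\big)\big((1-\varepsilon)\beta^k-\varepsilon\beta^2\big)\\&\le S/\theta+2\varepsilon^2-\varepsilon\beta^2\gamma^k/4.\end{aligned}$$

Choose $\varepsilon=16S/(\theta\beta^2\gamma^k)$. Since $\bar\theta<\gamma^2$, we have $\varepsilon/\gamma^k\to0$. For large $k$ it follows that $\varepsilon\le1/4$ and $2\varepsilon^2\le\varepsilon\beta^2\gamma^k/8$. Hence $T_0\le-S/\theta\le-S$.

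The row $z$ contributes $1+\beta\gamma/2\le2$. The remaining rows contribute

$$\sum_{1\le i\le j\le k}\frac{(\beta\gamma)^{j-i}}{N_{c_j}}\le K_0:=\frac1{(1-\beta\gamma)(1-\theta)}.$$

Thus $m=\lfloor(K_0+2)/S\rfloor+1$ makes $T$ negative. If $\theta$ is irrational, replace it in the weights by a slightly larger rational, which preserves this strict inequality.

The number of pairs is $2|\mathcal A|(m+k)\le K_1\bar\theta^{-k}$, with $K_1$ independent of $k$. By Lemma 3,

$$\kappa g\ge k\log\gamma-\log S-O(1)=\Big(1-\frac1r\Big)\log\bar\theta^{-k}-\log\frac S{\bar\theta^k}-O(1).$$

Take the largest $k$ with $K_1\bar\theta^{-k}\le d$. ∎

**Lemma 5.** *For every $\theta<1$, we have $h(d,\theta)\ge\frac12\log d-O(1)$.*

*Proof.* Use the detour problem. Fix $k$ so large that $\Lambda=\psi^{-(k-1)/2}$ satisfies $\beta\gamma(\Lambda-1)^2/\Lambda\ge6$. Given $\varepsilon\le1/4$, define $\varepsilon_1\le\varepsilon$ by

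$$\frac{\varepsilon_1}{1-\varepsilon_1}=\varepsilon(\beta\gamma)^{(k-1)/2}.$$

We have $H_t(c_0,z)=\varepsilon_1t$ and $H_t(c_0,z')=(1-\varepsilon_1)\varepsilon t^k$. The latter equals $\varepsilon_1\gamma\Lambda$ at $t=\gamma$, and $\varepsilon_1\beta/\Lambda$ at $t=\beta$. Also $H_t(c_0,y)=t\,(H_t(c_0,z)-H_t(c_0,z'))$.

These three entries contribute to (6) the amount

$$m\varepsilon_1^2\beta\gamma\Big(2-\frac{\beta\gamma(\Lambda-1)^2}{2\Lambda}\Big)\le-m\varepsilon_1^2\beta\gamma.$$

There are fewer than $(k+4)^2$ other terms, each of absolute value at most one. Therefore $m=\lceil(k+4)^2/(\beta\gamma\varepsilon_1^2)\rceil$ gives $T<0$. The number of pairs is at most $K_2\varepsilon^{-2}$, with $K_2$ independent of $\varepsilon$. Apply Lemma 3 with $\varepsilon=\sqrt{K_2/d}$. ∎

*Proof of Theorem 1.* The lower bounds are Lemmas 4 and 5. For $\theta=0$, apply Lemma 4 with any value in $(0,\beta\gamma)$.

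For the upper bound, apply Lemma 2 with $p=q$ when $\theta\le\gamma^2\psi$, and with $p=2$ when $\theta>\gamma^2$. In both cases $\alpha_p$ is a positive constant.

In the remaining case, $\theta=\gamma^r$ with $2\le r<q$. Take $p=r+1/\log d$, which is admissible for large $d$. Then $(1-1/p)\log d\le(1-1/r)\log d+1/4$. Moreover, $1-\gamma^2\theta^{-2/p}=1-\gamma^{2(p-r)/p}$ has order $1/\log d$, so $\log(1/\alpha_p)=O(\log\log d)$. ∎

### A.2 Proof of Theorem 2

Since $A'U_\gamma=A_0$, the proof of Lemma 2 applies with $p=q$ and with $I$ in place of $U_\beta$. By (5), the condition $\delta d^{1/q}<\alpha_q$ suffices for stability. This gives the upper bound.

For the lower bound, use the shortcut problem with a rational $\theta\in(0,\beta\gamma)$, so that $S$ has order $(\beta\gamma)^k=\gamma^{qk}$. Lemma 3 holds for $A'$ when $H_\beta$ is computed under the greedy policy. Now $H_\beta(c_0,c_j)=\beta^j$ and $H_\beta(c_0,z)=0$, and the other rows are unchanged. Hence

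$$T_0\le S/\theta-\varepsilon\gamma^2\beta^k/2.$$

The choice $\varepsilon=4S/(\theta\gamma^2\beta^k)=O(\gamma^k)$ gives $T_0\le-S$. With $m$ as in Lemma 4, we obtain an unstable instance with $O(\gamma^{-qk})$ pairs and $\kappa g\ge k\log(1/\gamma)-O(1)$. Taking the largest $k$ allowed by $d$ completes the proof. ∎

### A.3 Proof of Theorem 3

We attach to an unstable task a chain that amplifies its error while barely affecting it.

We use the strong unstable manifold theorem [5] in the following form. Let $X_\xi$ be a smooth family of vector fields with $X_\xi(0)=0$. Suppose that $\omega>0$ is not the real part of an eigenvalue of $DX_0(0)$. For small $\xi$, the points whose backward orbits are $O(e^{\omega t})$ as $t\to-\infty$ form an immersed manifold. It is tangent at zero to the sum of the generalized eigenspaces with real part above $\omega$, and its compact pieces vary continuously with $\xi$.

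In the coordinates $x=w-\tilde w$, we have $\pi_w\propto\pi e^{\kappa x}$ and

$$b_e=\frac\gamma\kappa\log\sum_a\pi(a|s'(e))\,e^{\kappa x(s'(e),a)}-x_e,$$

where the first term is absent if $s'(e)=\bot$. Thus $F$ vanishes at $x=0$ and is smooth in $x$, the probabilities and the weights, even where some probabilities or weights are zero.

**An escaping orbit.** Take the instance of Lemma 4 with two actions, rational $\theta$, exits of probability zero, and $\log(1/\varepsilon)-1\ge\kappa g_0$. Let the weight of $c_k$ be a variable $n$. All terms of (6) with $j\ne c_k$ are nonnegative. Since $T<0$ at $n=2$, we can write $T=T'+T''/n$ with $T''<0$.

As $P$ is nilpotent, $\det(A|_W)$ is a positive constant times $n$. Hence $T\det(A|_W)$ has a negative limit as $n\to0$. This quantity is the elementary symmetric polynomial of degree $\dim W-1$ in the eigenvalues. At $n=0$ one eigenvalue is zero, so the product of the others is negative. Therefore $A$ has a negative real eigenvalue at $n=0$.

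A corresponding real eigenvector $x\in W$ is nonzero at $c_k^+$. Suppose otherwise. Give the entry pairs level zero and the pairs at $u_j$ level $j$, and let $\Psi=\operatorname{diag}(\psi^{-\operatorname{level}(e)})$. Every transition into the support of $x$ raises the level by one, so $(I-\beta P)\Psi x=\Psi(I-\gamma P)x$. It follows that

$$x^\top\Psi Ax=\big((I-\gamma P)x\big)^\top\Psi C\,(I-\gamma P)x\ge0,\tag{7}$$

which contradicts the sign of the eigenvalue.

Choose $\omega>0$ below all positive real parts of eigenvalues of $-A$. The manifold theorem gives a solution of $\dot x=F$ on $(-\infty,0]$ that is $O(e^{\omega t})$ and whose coordinate $f(t)$ at $c_k^+$ satisfies $f(0)>0$.

**Amplifying the error.** Add a chain of $R\ge2$ states. Their greedy pairs $l_1,\dots,l_R$ lead along the chain and then to $\bot$, and their other actions are exits.

Add also a state $s^\circ$ that is never entered. Its greedy action terminates, and its other action $a^\circ$ leads to the last state of the new chain. Give $s^\circ$ the gap

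$$G=\max\Big\{g_0,\ B+\frac{\gamma\log2}{\kappa(1-\gamma)}\Big\}.$$

By (1), the action $a^\circ$ loses at least $B$. Fix $R$ with $\gamma^{1-R}f(0)>G$.

Take $M$ copies of the twin MDP and redirect every $c_k^+$ to the first state of the new chain. Give all exits probability $1/M$. For an integer $\nu$, assign the weights

- $\nu/M$ to each $c_k^+$;
- $1/M$ to each $c_k^-$ and to $l_R$;
- $\nu$ to $l_1,\dots,l_{R-1}$ and to $(s^\circ,a^\circ)$;
- $1$ to the other new pairs.

The subspace on which the copies agree is invariant, and its dimension does not depend on $M$. On it, the vector field is smooth in $\xi=1/M$, including at $\xi=0$.

At $\xi=0$, the twin MDP follows the dynamics of the previous step. The errors $y=(y_1,\dots,y_R,y_\circ)$ at $l_1,\dots,l_R,(s^\circ,a^\circ)$ are driven by the TD errors

$$\gamma y_1-f,\qquad\gamma y_{j+1}-y_j\quad(1\le j<R),\qquad\gamma y_R-y_\circ.$$

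These all vanish exactly when $y=fy^*$, where $y^*=(\gamma^{-1},\dots,\gamma^{-R},\gamma^{1-R})$. Hence $\dot y=-\nu\Gamma(y-fy^*)$ for a matrix $\Gamma$ independent of $\nu$.

Now give the input level zero, $l_j$ level $j$, and $(s^\circ,a^\circ)$ level $R-1$, and define $\Psi$ accordingly. As in (7), $y^\top\Psi\Gamma y$ is a positively weighted sum of the squares of these TD errors at $f=0$. It is positive for $y\ne0$, so all eigenvalues of $\Gamma$ have positive real part. The solution

$$y(t)=\int_0^\infty\Gamma e^{-\tau\Gamma}y^*f(t-\tau/\nu)\,d\tau$$

is $O(e^{\omega t})$, and $y(0)\to f(0)y^*$ as $\nu\to\infty$. Fix $\nu$ with $y_\circ(0)>G$, and keep the other new errors at zero. We then have an orbit that is $O(e^{\omega t})$ and strictly prefers $a^\circ$ at time zero.

The new coordinates add only eigenvalues with negative real part to the linearized field. By the manifold theorem, such an orbit persists for large finite $M$. Fix such an $M$, large enough that also $g\ge g_0$, and scale the weights to integers. This defines the MDP, the dataset $D$, and an orbit $w(t)$ that tends to $\tilde w$ as $t\to-\infty$. Every neighborhood of $\tilde w$ contains a source $w_s=w(-t_0)$ for some $t_0>0$.

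**Restoring the prior and the covariance.** Run (2) on $K$ copies of $D$ and rescale time by $K$. This amounts to keeping $F$ and replacing $\lambda$ by $\lambda/K$.

The matrix $P_w$ is bounded and Lipschitz in $w$, and $b$ is Lipschitz. So, while $\mu$ stays in a fixed bounded neighborhood of the orbit, there is a constant $c$ with $\|F(\mu+u)-F(\mu)\|_2\le c\|u\|_2$ for all $u$. In the Frobenius norm, (2) then gives

$$\frac{\mathrm d}{\mathrm dt}\|L\|^2\le2c\|L\|^2+\frac{\lambda d}K,\qquad\dot\mu=F(\mu)+O\Big(\|L\|+\frac{\lambda}{K\sigma^2}\Big).$$

The diagonal of $L$ stays positive, since the term $\lambda/(2KL_{jj})$ dominates near zero. Choose $\sigma$ small and then $K$ large. By Grönwall's inequality, $L(t)$ is uniformly small and $\mu(t)$ is uniformly close to $w(t-t_0)$ on $[0,t_0]$. The preference of $w(0)$ for $a^\circ$ is strict, so a sample from the posterior at time $t_0$ shares it with probability at least $0.99$. ∎
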